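# The Sharp Wasserstein Radius for Classifiers and Chance Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a Wasserstein ball around $N$ observations must be in order to cover the true probability of every event in a class of VC dimension $v$. This radius governs distributionally robust chance constraints, robust classification and transport-based fairness audits. The established choices are of order $N^{-1/2}$ or larger. We show that, at any fixed probability level, the right order is $v/N$. The bound holds for every distribution that satisfies Cheeger's inequality, requires no regularity of the events, and is attained by half-spaces. Cheeger's inequality is also necessary. For Lipschitz images of a Gaussian we treat all sample sizes, including the regime $v\gg N$ in which uniform convergence can fail. The worst-case radius is then $\min\{v/N,\sqrt{v/N}\}$ up to a logarithm, whatever the dimension. The proof rests on a version of Talagrand's transport inequality that holds uniformly over a class of functions.

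## 1 Introduction

Many data-driven decisions are judged by the probability of an event: a constraint is violated, a label is wrong, or an applicant is accepted. A common safeguard is to evaluate this probability over a Wasserstein ball around the empirical measure. This leads to distributionally robust chance constraints (Xie, 2021; Chen et al., 2024) and robust classification (Ho-Nguyen and Wright, 2023). Since the decision is chosen after seeing the data, the ball must cover the true probabilities of all candidate events at once. Finding the smallest such radius is the task of this paper.

Requiring the ball to contain the true distribution gives a radius of order $N^{-1/d}$ in dimension $d$ (Mohajerin Esfahani and Kuhn, 2018). Blanchet et al. (2019) proposed to use an optimal transport projection instead, and obtained the order $N^{-1/2}$ for smooth estimating equations; see Lin et al. (2024) for refinements. Finite-sample guarantees of that order, uniform over decisions, were proved by Gao (2023), An and Gao (2021), Azizian et al. (2023) and Le and Malick (2025). To our knowledge, no smaller order has been established uniformly over a general class of events.

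Si et al. (2021) found evidence that events behave differently. In their fairness test the projection distance is of order $N^{-1}$, because only about $\sqrt N$ observations have to move, each by about $N^{-1/2}$. Their theorem is asymptotic, concerns one fixed classifier, and assumes a continuous density at the decision boundary.

Two obstacles separate that theorem from a rule for the radius. First, the projection depends on the neighborhoods of an event, and the neighborhoods of a VC class can have infinite VC dimension (Montasser et al., 2019). Second, modern classes often have $v\gg N$, so empirical frequencies need not converge uniformly at all. In this regime Bubeck and Sellke (2021) and von Berg et al. (2026) obtain generalization bounds from isoperimetry, but they need a finite class or a bounded, Lipschitz parameterization.

Our contributions are the following.

(1) Under Cheeger's inequality, a radius of order $v\log(1/\varepsilon)/N$ covers all events with probability in $[\varepsilon,1-\varepsilon]$. It tightens a regular chance constraint by order $\sqrt{v/N}$, whereas a radius of order $N^{-1/2}$ provably tightens it by order $N^{-1/4}$.

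(2) We prove a uniform version of Talagrand's transport inequality. For Lipschitz images of a Gaussian it gives the radius $\min\{v/N,\sqrt{v/N}\}$, up to a logarithm, for all $v$ and $N$. One consequence is a finite-sample threshold for the test of Si et al. that stays valid when the classifier is trained on the audit data.

(3) We prove lower bounds that match (1) up to constants and (2) up to the logarithm. We also show that the $N^{-1}$ rate holds for all events, with a common constant, only under Cheeger's inequality.

Section 2 defines the problem. Sections 3 and 4 give the upper bounds and Section 5 the lower bounds. The proofs are in Appendix A.

**Notations.** The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $(x)^+=\max\{x,0\}$, $|\cdot|$ for the Euclidean norm, $\Phi$ for the normal distribution function, and $Z$ for a standard Gaussian vector. Throughout, $\varepsilon,\beta\in(0,1/2]$.

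## 2 Problem Setup and Preliminaries

Let $(\mathcal X,\operatorname{dist})$ be a complete separable metric space. Let $X_1,\dots,X_N$ be independent with law $\mathbb P$, and let $\hat{\mathbb P}$ be their empirical measure. For a Borel set $A$, put
$$A^t=\{x:\operatorname{dist}(x,A)\le t\},\qquad \sigma_A^2=\mathbb P(A)(1-\mathbb P(A)).$$

### 2.1 Classes of Events

We consider a class $\mathcal A$ of Borel sets with VC dimension at most $v\ge1$. All classes are taken countable to avoid questions of measurability. We write $\mathcal A_\varepsilon=\{A\in\mathcal A:\varepsilon\le\mathbb P(A)\le1-\varepsilon\}$.

**Example 1** (Chance constraints). Each decision has a set $A$ of scenarios in which it fails, and the requirement is $\mathbb P(A)\le\varepsilon$. For one linear constraint in $\mathbb R^d$, we have $v\le d+1$.

**Example 2** (Classifiers). Here $A$ is the acceptance region of a classifier. For ReLU networks with $p$ unrestricted weights and $D$ layers, $v=O(pD\log p)$ (Bartlett et al., 2019).

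### 2.2 Optimal Transport and the Critical Radius

The type-1 Wasserstein distance $W(\mathbb Q_1,\mathbb Q_2)$ is the least value of $\mathbb E\operatorname{dist}(X,X')$ over couplings of $\mathbb Q_1$ and $\mathbb Q_2$.

**Definition 1** (Projection distance, critical radius). For $a\in[0,1]$, let
$$\mathcal P(A,a)=\inf\{W(\mathbb Q,\hat{\mathbb P}):\mathbb Q(A)=a\},\qquad \mathcal P(A)=\mathcal P(A,\mathbb P(A)).$$
The critical radius of $\mathcal A$ is $\rho^\star(\mathcal A)=\sup_{A\in\mathcal A}\mathcal P(A)$.

A ball around $\hat{\mathbb P}$ of radius larger than $\rho^\star(\mathcal A)$ contains, for each $A\in\mathcal A$, a law that gives $A$ its true probability. No ball of radius smaller than $\rho^\star(\mathcal A)$ does.

## 3 Radius for Large Samples via Isoperimetry

### 3.1 Integral Formulation for Projection

We start from a known reformulation; compare Chen et al. (2024) and Si et al. (2021, Proposition 1).

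**Proposition 1** (Reformulation). *If $a\ge\hat{\mathbb P}(A)$, then*
$$\mathcal P(A,a)=\int_0^\infty\big(a-\hat{\mathbb P}(A^t)\big)^+dt.\tag{1}$$

The case $a<\hat{\mathbb P}(A)$ reduces to this one, since $\mathcal P(A,a)=\mathcal P(A^c,1-a)$. In particular, for every $t>0$,
$$\mathcal P(A)\ge t\big(\mathbb P(A)-\hat{\mathbb P}(A^t)\big).\tag{2}$$

### 3.2 Finite-Sample Behavior of the Projection Distance

**Assumption 1** (Cheeger's inequality). There is $\psi\in(0,\infty)$ such that every Borel set $A$ satisfies
$$\mathbb P^+(A):=\liminf_{t\downarrow0}\frac{\mathbb P(A^t)-\mathbb P(A)}{t}\ge\frac{\sigma_A^2}{\psi}.$$

For example, every log-concave law on $\mathbb R^d$, $d\ge2$, with covariance $\Sigma$ satisfies this with $\psi\le C\sqrt{\|\Sigma\|_{\rm op}\log d}$ (Klartag, 2023). Define
$$\kappa_N(\varepsilon,\beta)=\frac{v\log(1/\varepsilon)+\log(1/\beta)}{N}.$$

**Theorem 1** (Radius of order $v/N$). *Suppose that Assumption 1 holds and that $\kappa_N(\varepsilon,\beta)\le\kappa\le c\varepsilon$. With probability at least $1-\beta$,*
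$$\mathcal P(A,a)\le C\psi\kappa\quad\text{for all }A\in\mathcal A_\varepsilon\text{ and }|a-\mathbb P(A)|\le\sigma_A\sqrt\kappa.$$
*In particular, with probability at least $1-\beta$,*
$$\rho^\star(\mathcal A_\varepsilon)\le C\psi\,\frac{v\log(1/\varepsilon)+\log(1/\beta)}{N}.$$

We apply this to Example 1. Call $A$ *admissible* if $\mathbb Q(A)\le\varepsilon$ for every $\mathbb Q$ with $W(\mathbb Q,\hat{\mathbb P})\le\rho$.

**Corollary 1** (Chance constraints). *Suppose that Assumption 1 holds, $\varepsilon\le1/4$, and $C\psi\kappa_N(\varepsilon,\beta)\le\rho\le c\psi\varepsilon$.*

*a) With probability at least $1-\beta$, every admissible $A\in\mathcal A$ satisfies*
$$\mathbb P(A)\le\varepsilon-c\sqrt{\varepsilon\rho/\psi}.$$

*b) Let $A$ be a fixed event with $\mathbb P(A^t)\le\mathbb P(A)+\Gamma t$ for all $t>0$, where $\Gamma>0$. It is admissible with probability at least $1-\beta$ if*
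$$\mathbb P(A)\le\varepsilon-2\sqrt{\Gamma\rho}-C\sqrt{\varepsilon\log(1/\beta)/N}.$$

A radius $\rho$ therefore tightens the constraint by order $\sqrt\rho$. The radius of Theorem 1 makes every admissible decision feasible at a price of order $\sqrt{v/N}$. A radius of order $N^{-1/2}$ raises the price to order $N^{-1/4}$.

### 3.3 The Structure of the Transport Plan

The proof of Theorem 1 uses no uniform convergence for the neighborhoods $A^t$. It relies on the following consequence of Cheeger's inequality.

**Lemma 1** (Reweighting by short moves). *Suppose that Assumption 1 holds and that $d\mathbb Q/d\mathbb P$ takes values in $[b,be^\lambda]$ for some $b>0$. Then $\mathbb P$ and $\mathbb Q$ have a coupling with $\operatorname{dist}(X,X')\le\psi\lambda$ almost surely.*

Thus the data are a small perturbation of an independent sample from a law that slightly favors a chosen event $B$. That law also favors every event that is well correlated with $B$. A coarse net of events $B$ then suffices, and uniform convergence is needed only for the original class, evaluated on the perturbed samples.

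**Proposition 2** (Empirical isoperimetry). *Under the hypotheses of Theorem 1, with probability at least $1-\beta$,*
$$|\hat{\mathbb P}(A)-\mathbb P(A)|\le C\sqrt{\kappa\max\{\sigma_A^2,\varepsilon\}}\quad\text{for all }A\in\mathcal A,\tag{3}$$
$$\hat{\mathbb P}(A^{t_A})\ge\mathbb P(A)+\sigma_A\sqrt\kappa\quad\text{for all }A\in\mathcal A_\varepsilon,\tag{4}$$
*where $t_A=C\psi\sqrt\kappa/\sigma_A$.*

The plan moves a mass of order $\sigma_A\sqrt\kappa$ over a distance of order $\psi\sqrt\kappa/\sigma_A$. This is the mechanism identified by Si et al. (2021), now holding in finite samples and for the whole class.

## 4 Radius for All Sample Sizes via a Transport Inequality

When $v\ge N$, an event of probability $1/2$ may miss the entire sample, and (3) is lost. We show that it still cannot stay far from the sample.

### 4.1 A Uniform Transport Inequality

For a bounded Borel function $f$ on $\mathbb R^n$, define
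$$f^\star(x)=\sup_y\Big\{f(y)-\tfrac12|x-y|^2\Big\},\qquad P_sf(y)=\mathbb Ef(y+\sqrt sZ).$$
For a nonempty set $S\subset\mathbb R^n$, the logarithm of its Wills functional (Vitale, 1996) is
$$\Lambda(S)=\log\mathbb E\exp\sup_{g\in S}\Big\{\langle g,Z\rangle-\tfrac12|g|^2\Big\}\ge0.$$

**Theorem 2** (Uniform Talagrand inequality). *Let $\mathcal F$ be a class of bounded Borel functions on $\mathbb R^n$. Let $w$ be integrable on $(0,1)$, with*
$$\Lambda\big(\{s^{-1/2}\nabla P_sf(y):f\in\mathcal F\}\big)\le w(s)\quad\text{for all }y\in\mathbb R^n,\ s\in(0,1).$$
*If $X$ is a standard Gaussian vector, then*
$$\log\mathbb E\exp\sup_{f\in\mathcal F}\big\{\mathbb Ef(Z)-f^\star(X)\big\}\le\int_0^1w(s)\,ds.$$

For a single function one may take $w=0$. This recovers the dual form (Bobkov and Götze, 1999) of the inequality of Talagrand (1996), with its sharp constant. Our proof borrows the varying exponent of Bobkov et al. (2001) and the Brownian viewpoint of Lehec (2013). The new feature is that $\mathcal F$ enters only through gradients of Gaussian averages. These are controlled by $L^2$ covering numbers, so no covering in the supremum norm is required.

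### 4.2 Finite-Sample Behavior of the Projection Distance

**Assumption 2** (Lipschitz image of a Gaussian). $\mathbb P$ is the law of $T(Z)$ for an $L$-Lipschitz map $T:\mathbb R^k\to\mathcal X$, where $k$ is arbitrary.

This includes Gaussian laws, strongly log-concave laws (Caffarelli, 2000), uniform laws on cubes, and Lipschitz generative models. By Gaussian isoperimetry, it implies Assumption 1 with $\psi=2L$.

**Proposition 3** (Margin bound). *Suppose that Assumption 2 holds. Let $\mathcal L$ be a class of Borel functions $\mathcal X\to[0,1]$ of pseudo-dimension at most $v$, and let $\lambda>0$. With probability at least $1-\beta$, every $\ell\in\mathcal L$ satisfies*
$$\mathbb E_{\mathbb P}\ell\le\frac1N\sum_{i=1}^N\sup_x\Big\{\ell(x)-\frac{\operatorname{dist}(X_i,x)^2}{2\lambda L^2}\Big\}+\frac{Cv\log(e+\lambda\sqrt{N/v})+\log(1/\beta)}{\lambda N}.$$

Take indicators and $\lambda=t^2/(2L^2)$. Then for each $t>0$, with probability at least $1-\beta$, all $A\in\mathcal A$ satisfy
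$$\mathbb P(A)\le\hat{\mathbb P}(A^t)+\frac{CL^2}{Nt^2}\Big(v\log\Big(e+\frac{t^2}{L^2}\sqrt{\frac Nv}\Big)+\log\frac1\beta\Big).\tag{5}$$
There is no additive term $\sqrt{v/N}$, so (5) remains informative when $v\gg N$.

**Theorem 3** (Radius for all $v$ and $N$). *Suppose that Assumption 2 holds, and put*
$$\bar\kappa=\frac{v\log(e+N/v+v/N)+\log(1/\beta)}{N}.$$
*With probability at least $1-\beta$,*
$$\rho^\star(\mathcal A)\le CL\min\{\bar\kappa,\sqrt{\bar\kappa}\}.$$

The theorem places no restriction on the dimension, the sample size or the probabilities of the events.

For the next result, consider a fairness criterion given by linear relations among the acceptance rates of $m$ disjoint groups, as in Examples 1–5 of Si et al. (2021). Their statistic $s_N$ is $N$ times the least cost of transporting the features, with group labels held fixed, to a law under which the classifier is fair.

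**Corollary 2** (Auditing on the training data). *Suppose that the feature law of each group satisfies Assumption 2, and condition on the group labels, with every group represented. With probability at least $1-\beta$, every fair classifier with acceptance region in $\mathcal A$ satisfies*
$$s_N\le CLm\big(v\log(e+N+v)+\log(m/\beta)\big).$$
*Rejecting above this threshold has level $\beta$, however the classifier was selected from the class.*

Inequality (5) also yields a form of the law of robustness of Bubeck and Sellke (2021) with no assumption on how the class is parameterized.

**Corollary 3** (Large margins require large VC dimension). *Let $\mathbb P=\mathcal N(0,I_d/d)$ and $t\in(0,1]$. Suppose that, with probability at least $1/4$, some $A\in\mathcal A$ with $\mathbb P(A)\ge1/2$ is at distance more than $t$ from every observation. Then $v\ge cNdt^2/\log(e+d)$.*

## 5 Optimality of the Radius

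**Theorem 4** (Lower bounds).

*a) Let $\mathbb P=\mathcal N(0,I_d)$, and let $\mathcal A$ consist of the half-spaces of probability $\varepsilon$ with normals in a dense subset of the sphere. There are $c_\varepsilon,C_\varepsilon>0$ such that for $d,N\ge C_\varepsilon$, with probability at least $1/2$,*
$$\rho^\star(\mathcal A)\ge c_\varepsilon\min\{d/N,\sqrt{d/N}\}.$$

*b) Let $\varepsilon\le c$ and $v\log(1/\varepsilon)\le\varepsilon N$. There are a law satisfying Assumption 1 with $\psi=1$ and a class of VC dimension at most $v$ such that, with probability at least $1/2$,*
$$\rho^\star(\mathcal A_\varepsilon)\ge c\,v\log(1/\varepsilon)/N.$$

*c) Let $a>0$ and $\beta<1/2$. If $\limsup_N\Pr(\mathcal P(A)>a/N)\le\beta$ for every Borel set $A$, then Assumption 1 holds with $\psi=4a/\Phi^{-1}(1-\beta)^2$.*

By part a) and Theorem 1, the critical radius for a linear chance constraint with Gaussian data is of exact order $d/N$, for fixed $\varepsilon$ and large $d$ and $N/d$. Part b) shows that the factor $\log(1/\varepsilon)$ cannot be removed from Theorem 1. Part c) shows that its assumption cannot be weakened.

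We do not know whether the logarithm in Theorem 3 is needed when $v>N$. We have not optimized the absolute constants, and using either radius requires an upper bound on $\psi$ or $L$.

## Appendix A Proofs

In the upper bounds we assume that $\mathcal A$ is closed under complements. This increases $v$ by at most a constant factor. We use three published results.

* **Packing** (Haussler, 1995). Let a class of $[0,1]$-valued functions have pseudo-dimension at most $v$. For every law $\mu$ and $\eta\in(0,1]$, its $\eta$-separated subsets in $L^1(\mu)$ have size at most $e(v+1)(2e/\eta)^v\le(30/\eta)^v$.
* **Relative deviations** (Li et al., 2001; Har-Peled and Sharir, 2011). Let $\eta,q\in(0,1/2]$ and $N\ge C(v\log(1/q)+\log(1/\beta))/(\eta^2q)$. With probability at least $1-\beta$, the empirical measure $\hat\mu$ of $N$ samples from $\mu$ satisfies $|\hat\mu(A)-\mu(A)|\le\eta\max\{\mu(A),q\}$ for all $A\in\mathcal A$.
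* **Coupling** (Strassen, 1965). If $\mathbb Q(S)\le\mathbb P(S^t)$ for all closed $S$, then $\mathbb P$ and $\mathbb Q$ have a coupling with $\operatorname{dist}(X,X')\le t$ almost surely.

The next two lemmas are proved in Appendix A.4.

**Lemma A1.** *Let $\kappa_N(\varepsilon,\beta)\le\kappa\le c\varepsilon$. For any law $\mu$, with probability at least $1-\beta$, all $A\in\mathcal A$ satisfy*
$$|\hat\mu(A)-\mu(A)|\le C\sqrt{\kappa\max\{\mu(A)(1-\mu(A)),\varepsilon\}}.$$

**Lemma A2.** *Let $\mathcal L$ be as in Proposition 3. Suppose that vectors $(g_\ell)_{\ell\in\mathcal L}$ satisfy $|g_\ell-g_{\ell'}|^2\le D^2\|\ell-\ell'\|_{L^1(\mu)}$ for some law $\mu$. Then*
$$\Lambda(\{g_\ell:\ell\in\mathcal L\})\le Cv\log(e+D/\sqrt v).$$

### A.1 Proofs of Section 3

**Proof of Proposition 1.** Couple $X\sim\hat{\mathbb P}$ with $X'\sim\mathbb Q$, where $\mathbb Q(A)=a$. Then
$$\Pr(\operatorname{dist}(X,X')>t)\ge\Pr(X'\in A,\ X\notin A^t)\ge a-\hat{\mathbb P}(A^t).\tag{6}$$
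Integration in $t$ gives one inequality in (1).

For the other, we may assume that $A$ is nonempty. List the observations in $A$ first and the rest by increasing distance to $A$. Select the first $a$ units of mass, splitting one atom if necessary. Move each selected point outside $A$ to an almost nearest point of $A$. The resulting law gives $A$ probability $a$. The selected mass at distance more than $t$ from $A$ is $(a-\hat{\mathbb P}(A^t))^+$, so the cost is arbitrarily close to the integral. ∎

**Proof of Lemma 1.** Let $0<\mathbb P(S)<1$ and $F(t)=\mathbb P(S^t)$. Since $(S^t)^r\subset S^{t+r}$, Assumption 1 gives $F'\ge F(1-F)/\psi$ almost everywhere. The function $\log(F/(1-F))$ is nondecreasing, so its increments dominate the integral of its derivative. Hence, unless $F(\psi\lambda)=1$,
$$\frac{F(\psi\lambda)}{1-F(\psi\lambda)}\ge e^\lambda\frac{\mathbb P(S)}{1-\mathbb P(S)}\ge\frac{\mathbb Q(S)}{1-\mathbb Q(S)}.$$
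In both cases $\mathbb Q(S)\le\mathbb P(S^{\psi\lambda})$. This also holds when $\mathbb P(S)\in\{0,1\}$. Strassen's theorem gives the coupling. ∎

**Proof of Proposition 2.** Every $A\in\mathcal A_\varepsilon$ has $\sigma_A^2\ge\varepsilon/2$. Let $\mathcal B\subset\mathcal A_\varepsilon$ be a maximal $(\varepsilon/4)$-separated set for the distance $\mathbb P(A\triangle B)$. It has at most $(120/\varepsilon)^v$ elements.

*Step 1: perturbed samples.* For $B\in\mathcal B$, put
$$\theta_B=\frac{C_1\sqrt\kappa}{\sigma_B},\qquad \frac{d\mathbb Q_B}{d\mathbb P}=\frac{1+\theta_B\mathbf 1_B}{1+\theta_B\mathbb P(B)}.$$
The constant $C_1$ is fixed below. We then take $c$ so small that $\kappa\le c\varepsilon$ forces $\theta_B\le1$.

Apply the coupling of Lemma 1 to each observation independently. On an enlarged probability space this gives independent variables $X_1^B,\dots,X_N^B$ of law $\mathbb Q_B$, with $\operatorname{dist}(X_i,X_i^B)\le\psi\theta_B$. Their empirical measure satisfies
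$$\hat{\mathbb P}(A^{\psi\theta_B})\ge\hat{\mathbb Q}_B(A)\quad\text{for every }A.\tag{7}$$

*Step 2: uniform deviations.* Apply Lemma A1 to $\mathbb P$ and to each $\mathbb Q_B$, with failure probability $\beta'=\beta/(|\mathcal B|+1)$. We may use $10\kappa$ there, because $\kappa_N(\varepsilon,\beta')\le10\kappa$. Since $\mathbb Q_B\le2\mathbb P$, we have $\mathbb Q_B(A)(1-\mathbb Q_B(A))\le4\sigma_A^2$. Thus, with probability at least $1-\beta$, inequality (3) holds and
$$\hat{\mathbb Q}_B(A)\ge\mathbb Q_B(A)-C_2\sigma_A\sqrt\kappa\quad\text{for all }A\in\mathcal A_\varepsilon,\ B\in\mathcal B.\tag{8}$$
The constant $C_2$ does not depend on $C_1$.

*Step 3: the gain from reweighting.* Given $A\in\mathcal A_\varepsilon$, choose $B\in\mathcal B$ with $\mathbb P(A\triangle B)\le\varepsilon/4\le\sigma_A^2/2$. Then $\sigma_A^2/2\le\sigma_B^2\le3\sigma_A^2/2$, and
$$\operatorname{cov}(\mathbf 1_A,\mathbf 1_B)\ge\sigma_A^2-\mathbb P(A\triangle B)\ge\sigma_A^2/2.$$
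Therefore
$$\mathbb Q_B(A)-\mathbb P(A)=\frac{\theta_B\operatorname{cov}(\mathbf 1_A,\mathbf 1_B)}{1+\theta_B\mathbb P(B)}\ge\frac{\theta_B\sigma_A^2}{4}\ge\frac{C_1}{5}\sigma_A\sqrt\kappa.$$
Take $C_1=5(C_2+1)$. Since $\theta_B\le C_1\sqrt{2\kappa}/\sigma_A$, inequalities (7) and (8) give (4). ∎

**Proof of Theorem 1.** Work on the event of Proposition 2. Passing to the complement if necessary, assume that $a\ge\hat{\mathbb P}(A)$. By (4), the integrand in (1) vanishes for $t\ge t_A$. By (3), it never exceeds $a-\hat{\mathbb P}(A)\le C\sigma_A\sqrt\kappa$. Hence
$$\mathcal P(A,a)\le Ct_A\sigma_A\sqrt\kappa\le C\psi\kappa.\qquad∎$$

**Proof of Corollary 1.** a) Use the event of Proposition 2 with $\varepsilon/2$ in place of $\varepsilon$ and $\kappa=\rho/(2C\psi)$, where $C$ is the constant of Theorem 1. Let $A$ be admissible.

If $\mathbb P(A)>1-\varepsilon/2$, then (3) gives $\hat{\mathbb P}(A)>1/2$, which is impossible. If $A\in\mathcal A_{\varepsilon/2}$, the ball contains a law with
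$$\mathbb Q(A)=\mathbb P(A)+\sigma_A\sqrt\kappa\ge\mathbb P(A)+\sqrt{\kappa\varepsilon}/2.$$
Hence $\mathbb P(A)\le\varepsilon-\sqrt{\kappa\varepsilon}/2$. This bound also holds when $\mathbb P(A)<\varepsilon/2$, because $\kappa\le\varepsilon$.

b) Let $t=\sqrt{\rho/\Gamma}$. By (6) and Markov's inequality, every $\mathbb Q$ in the ball has $\mathbb Q(A)\le\hat{\mathbb P}(A^t)+\sqrt{\Gamma\rho}$. Also $\mathbb P(A^t)\le\mathbb P(A)+\sqrt{\Gamma\rho}\le\varepsilon$. Since $\log(1/\beta)\le\varepsilon N$, Bernstein's inequality gives
$$\hat{\mathbb P}(A^t)\le\mathbb P(A^t)+C\sqrt{\varepsilon\log(1/\beta)/N}$$
with probability at least $1-\beta$. Together these bounds give $\mathbb Q(A)\le\varepsilon$. ∎

### A.2 Proofs of Section 4

**Proof of Theorem 2.** Fix $f\in\mathcal F$ and $x\in\mathbb R^n$. For $s\in(0,1]$, define
$$Y_s=(1-s)x+\sqrt{s(1-s)}\,Z,\qquad u_s=P_sf,\qquad H(s)=s\log\mathbb E\,e^{u_s(Y_s)/s}.$$

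*Step 1: the endpoints.* The function $H$ is continuous on $(0,1]$, and $H(1)=\mathbb Ef(Z)$. From $f(y)\le f^\star(x)+|x-y|^2/2$ we obtain
$$u_s(y)\le f^\star(x)+\tfrac12|x-y|^2+\tfrac12sn.$$
A Gaussian integral gives $\mathbb E\exp(|x-Y_s|^2/(2s))=s^{-n/2}e^{|x|^2/2}$. Consequently,
$$\limsup_{s\downarrow0}H(s)\le f^\star(x).\tag{9}$$

*Step 2: the derivative.* The vector $Y_s$ is distributed as a Brownian bridge from $0$ to $x$ at time $1-s$. So, for $s\in(0,1)$ and smooth $\varphi$ with bounded derivatives,
$$\frac d{ds}\mathbb E\varphi(Y_s)=\mathbb E\Big[-\tfrac12\Delta\varphi(Y_s)+\tfrac1s\langle\nabla\varphi(Y_s),Y_s-x\rangle\Big].$$
Apply this to $\varphi_s=e^{u_s/s}$, whose derivatives are bounded locally uniformly in $s$. Since $\partial_su_s=\Delta u_s/2$, the terms containing $\Delta u_s$ cancel, and
$$\frac d{ds}\mathbb E\varphi_s(Y_s)=\frac1{s^2}\,\mathbb E\Big[\varphi_s\Big(-u_s-\tfrac12|\nabla u_s|^2+\langle\nabla u_s,Y_s-x\rangle\Big)\Big],$$
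with all functions evaluated at $Y_s$. Put
$$\xi=\frac{Y_s-x}{\sqrt s},\qquad g_f=\frac{\nabla P_sf(Y_s)}{\sqrt s},\qquad h_f=\langle g_f,\xi\rangle-\tfrac12|g_f|^2,$$
and let $M=\varphi_s(Y_s)/\mathbb E\varphi_s(Y_s)$. Then
$$H'(s)=\log\mathbb E\varphi_s(Y_s)+\mathbb E\big[M(h_f-u_s(Y_s)/s)\big]=\mathbb E\big[M\log(e^{h_f}/M)\big].$$
Since $M$ is a probability density, Jensen's inequality gives
$$H'(s)\le\log\mathbb E\,e^{h_f}\le R_s(x):=\log\mathbb E\exp\sup_{f'\in\mathcal F}h_{f'}.$$
The function $R_s(x)$ does not depend on $f$. The derivative $H'$ is bounded on each interval $[1/j,1)$. Integrating and using (9), we obtain, for every $x$,
$$\sup_{f\in\mathcal F}\{\mathbb Ef(Z)-f^\star(x)\}\le\liminf_{j\to\infty}\int_{1/j}^1R_s(x)\,ds.\tag{10}$$

*Step 3: averaging over $x$.* Replace $x$ by a standard Gaussian vector $X$ independent of $Z$. Then $\xi=\sqrt{1-s}\,Z-\sqrt s\,X$ is standard Gaussian. It is uncorrelated with $Y_s$, and hence independent of it. The set $\{g_f:f\in\mathcal F\}$ depends only on $Y_s$. Conditioning on $Y_s$ therefore gives $\mathbb E\,e^{R_s(X)}\le e^{w(s)}$.

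By Jensen's inequality for Lebesgue measure on $(0,1)$,
$$\mathbb E\exp\int_{1/j}^1\big(R_s(X)-w(s)\big)ds\le\frac1j+\int_{1/j}^1\mathbb E\,e^{R_s(X)-w(s)}ds\le1.$$
Fatou's lemma and (10) complete the proof. ∎

**Proof of Proposition 3.** Write $X_i=T(G_i)$, where $G=(G_1,\dots,G_N)$ is standard Gaussian in $\mathbb R^{kN}$. We apply Theorem 2 to the functions
$$f_\ell(y_1,\dots,y_N)=\lambda\sum_{i=1}^N\ell(T(y_i)).$$

Fix $s$ and $y$. By Gaussian integration by parts, the $i$th block of $g_\ell=s^{-1/2}\nabla P_sf_\ell(y)$ is
$$\frac\lambda s\,\mathbb E\big[Z\,\ell(T(y_i+\sqrt sZ))\big].$$
Let $\mu$ be the average over $i$ of the laws of $T(y_i+\sqrt sZ)$. Bessel's inequality $|\mathbb E[Zh(Z)]|^2\le\mathbb Eh(Z)^2$ yields
$$|g_\ell-g_{\ell'}|^2\le\frac{\lambda^2N}{s^2}\|\ell-\ell'\|_{L^1(\mu)}.$$
By Lemma A2 we may take $w(s)=Cv\log(e+\lambda s^{-1}\sqrt{N/v})$. Its integral is at most $Cv\log(e+\lambda\sqrt{N/v})$.

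Theorem 2 and Markov's inequality show that, with probability at least $1-\beta$, all $\ell$ satisfy
$$\lambda N\,\mathbb E_{\mathbb P}\ell\le f_\ell^\star(G)+Cv\log(e+\lambda\sqrt{N/v})+\log(1/\beta).$$
Since $|G_i-y_i|\ge\operatorname{dist}(X_i,T(y_i))/L$,
$$f_\ell^\star(G)\le\lambda\sum_{i=1}^N\sup_x\Big\{\ell(x)-\frac{\operatorname{dist}(X_i,x)^2}{2\lambda L^2}\Big\}.$$
Dividing by $\lambda N$ proves the claim. ∎

**Proof of Theorem 3.** Rescale the metric so that $L=1$. By taking complements, it suffices to treat events with $\hat{\mathbb P}(A)\le\mathbb P(A)$. Let $t_0=\max\{1,\sqrt{\bar\kappa}\}$ and $t_j=2^jt_0$.

We first note that
$$\log(e+t_0^2\sqrt{N/v})\le2N\bar\kappa/v.$$
This is immediate if $t_0=1$. Otherwise, since $N\bar\kappa/v\ge1$, the left side is at most $\log(N\bar\kappa/v)+\log(e+\sqrt{v/N})$, and each term is at most $N\bar\kappa/v$.

Apply (5) at $t_j$ with failure probability $\beta2^{-j-2}$. With probability at least $1-\beta/2$,
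$$\mathbb P(A)-\hat{\mathbb P}(A^{t_j})\le C(j+1)\bar\kappa/t_j^2\quad\text{for all }A\in\mathcal A,\ j\ge0.$$
The integrand in (1) is nonincreasing. Splitting the integral at the points $t_j$ gives
$$\mathcal P(A)\le t_0\big(\mathbb P(A)-\hat{\mathbb P}(A)\big)+C\bar\kappa/t_0.\tag{11}$$

Let $c_0\le1$ be the constant $c$ of Theorem 1. If $\bar\kappa\ge c_0/4$, the right side of (11) is at most $Ct_0\le C\min\{\bar\kappa,\sqrt{\bar\kappa}\}$.

If $\bar\kappa<c_0/4$, set $\kappa=2\bar\kappa$ and $\varepsilon=\kappa/c_0<1/2$. Since $\varepsilon\ge v/N$, we have $\kappa_N(\varepsilon,\beta/2)\le\kappa$. So the event of Proposition 2, with $\psi=2$, has probability at least $1-\beta/2$. On this event, Theorem 1 gives $\mathcal P(A)\le C\bar\kappa$ for $A\in\mathcal A_\varepsilon$. Every other $A$ has $\sigma_A^2\le\varepsilon$, so (3) gives $\mathbb P(A)-\hat{\mathbb P}(A)\le C\bar\kappa$. Inequality (11) with $t_0=1$ then gives $\mathcal P(A)\le C\bar\kappa$ as well. ∎

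**Proof of Corollary 2.** Apply Theorem 3 within each group, with failure probability $\beta/m$. Given a fair classifier, transport each group's empirical measure so that its acceptance rate equals the true one. The resulting law is fair. A group of size $N_u$ contributes to $s_N$ at most $N_u$ times its critical radius. This is at most $CL(v\log(e+N+v)+\log(m/\beta))$. Summing over the groups gives the claim. ∎

**Proof of Corollary 3.** Put $r=Ndt^2/v$. Apply (5) with $L^2=1/d$ and $\beta=1/5$. Its event intersects the event in the hypothesis, so
$$r\le C\log(e+dt^2\sqrt{N/v}).$$
If $v\ge N$, this gives $r\le C\log(e+d)$. If $v<N$, it gives $r\le C\log(e+r)$, and hence $r\le C$. ∎

### A.3 Proofs of Section 5

**Proof of Theorem 4.** a) Let $z=\Phi^{-1}(1-\varepsilon)$ and $t=\sqrt{d/N}/4$. With $\bar X$ the sample mean, put $u=-\bar X/|\bar X|$ and $A=\{x:\langle u,x\rangle\ge z\}$.

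The mean is independent of the residuals $X_i-\bar X$. On an enlarged space we may therefore write
$$\langle u,X_i\rangle=g_i-\bar g-|\bar X|,$$
where the $g_i$ are independent standard normal variables with average $\bar g$. We have $N|\bar X|^2\sim\chi^2_d$ and $\sqrt N\bar g\sim\mathcal N(0,1)$. For large $d$, it follows that $|\bar X|+\bar g\ge2t$ with probability at least $3/4$. On that event, $X_i\in A^t$ implies $g_i\ge z+t$.

Together with Chebyshev's inequality, this shows that with probability at least $1/2$,
$$\mathbb P(A)-\hat{\mathbb P}(A^t)\ge\Phi(z+t)-\Phi(z)-N^{-1/2}\ge c_\varepsilon\min\{t,1\}.$$
The last step uses $d,N\ge C_\varepsilon$. Since $A^t$ is a closed half-space, replacing $u$ by a sufficiently close normal from the dense set does not increase $\hat{\mathbb P}(A^t)$. Now apply (2).

b) Let $m=\lfloor v/(3\varepsilon)\rfloor$. Let $\mathcal X$ be the union of the $m$ nonnegative coordinate axes of $\mathbb R^m$, with the $\ell_1$ metric. Give each axis the density $e^{-x}/m$.

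We first check Assumption 1. On each axis, a Lipschitz function $f$ satisfies $\int|f-f(0)|e^{-x}dx\le\int|f'|e^{-x}dx$. Taking $f=(1-\operatorname{dist}(\cdot,S)/t)^+$ and averaging over the axes gives
$$\min\{\mathbb P(S),1-\mathbb P(S^t)\}\le\big(\mathbb P(S^t)-\mathbb P(S)\big)/t.$$
Letting $t\downarrow0$ proves Assumption 1 with $\psi=1$.

Let $b=\log(v/(m\varepsilon))>1$, and let $\mathcal A$ consist of the unions of the tails $[b,\infty)$ of $v$ axes. Each such event has probability $\varepsilon$, and the VC dimension is at most $v$. Put
$$\delta=\sqrt{\frac{v\log(1/\varepsilon)}{36\varepsilon N}}\le\frac16,\qquad t=\frac\delta2,\qquad q=\frac{e^t\varepsilon}{v}.$$
The number $n_j$ of observations in $[b-t,\infty)$ on axis $j$ is binomial with parameters $N,q$. Call axis $j$ deficient if $n_j\le(1-\delta)Nq$.

When $\delta,q\le1/2$ and $\delta^2Nq\ge3$, this event has probability at least $e^{-9\delta^2Nq}$ (Klein and Young, 2015). Here $\delta^2Nq$ lies between $\log(1/\varepsilon)/36$ and $\log(1/\varepsilon)/18$. For small $\varepsilon$, the probability is therefore at least $\sqrt\varepsilon$.

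The number of deficient axes has mean at least $m\sqrt\varepsilon\ge8v$. Its variance is at most its mean, because multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). By Chebyshev's inequality, there are $v$ deficient axes with probability at least $1/2$. The corresponding event satisfies
$$\hat{\mathbb P}(A^t)\le(1-\delta)e^{\delta/2}\varepsilon\le(1-\delta/4)\varepsilon.$$
By (2), $\mathcal P(A)\ge\varepsilon\delta^2/8=v\log(1/\varepsilon)/(288N)$.

c) Let $z=\Phi^{-1}(1-\beta)$. Fix $A$ with $\sigma_A>0$ and $\mathbb P^+(A)<\infty$, and let $g>\mathbb P^+(A)$. Choose $t_j\downarrow0$ with $\mathbb P(A^{t_j})\le\mathbb P(A)+gt_j$. Put $b=z\sigma_A/(2g)$ and $N_j=\lceil b^2/t_j^2\rceil$. At sample size $N_j$, inequality (2) gives
$$N_j\mathcal P(A)\ge N_jt_j\big(\mathbb P(A^{t_j})-\hat{\mathbb P}(A^{t_j})-gt_j\big).$$
By the central limit theorem, the right side converges in distribution to $b(\sigma_AZ-gb)$, with $Z$ a scalar standard normal variable. The hypothesis therefore forces
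$$a\ge b(\sigma_Az-gb)=\frac{z^2\sigma_A^2}{4g}.$$
Letting $g\downarrow\mathbb P^+(A)$ proves the claim. ∎

### A.4 Proofs of Technical Results

**Proof of Lemma A1.** There are at most $1/\varepsilon$ numbers $q=2^{-j}$ in $[\varepsilon/2,1/2]$. For each, apply the relative deviation bound with failure probability $\beta\varepsilon$ and $\eta=C\sqrt{\kappa/q}$. We have $\eta\le1/2$ when $c$ is small.

By taking complements, assume that $\mu(A)\le1/2$. Take the smallest of these $q$ with $q\ge\mu(A)$. Then $q\le\max\{2\mu(A),\varepsilon\}$, and the deviation is at most $\eta q=C\sqrt{\kappa q}$. Finally, $\mu(A)\le2\mu(A)(1-\mu(A))$. ∎

**Proof of Lemma A2.** This is a standard covering estimate for the Wills functional; compare Mourtada (2023). We may replace $D$ by $\max\{D,\sqrt v\}$. By the packing bound, $S=\{g_\ell\}$ has an $r$-net of size at most $(30D^2/r^2)^v$ for each $r\le D$.

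Take $r=\sqrt v$ and split $S$ into pieces $S_j$ within distance $r$ of the net points $g_j$. The functional $e^\Lambda$ is subadditive over unions. It is also translation invariant, by the Gaussian change of measure. Gaussian concentration and Dudley's entropy bound give
$$\begin{aligned}\Lambda(S_j)&\le\log\mathbb E\exp\sup_{g\in S_j}\langle g-g_j,Z\rangle\\&\le\frac{r^2}2+C\int_0^r\sqrt{v\log(CD/u)}\,du\le Cv\log(e+D/\sqrt v).\end{aligned}$$
Adding the logarithm of the number of pieces proves the lemma. ∎
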